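# Self-Certifying Bids: The Exact Regret of Meeting a Return-on-Spend Target with Unknown Uplift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an auto-bidder in repeated first-price auctions whose return-on-spend (RoS) target is stated in unknown causal uplift and must be met with high probability. We determine the optimal regret, including its leading constant, in every regular market where the target binds. The optimum is the loss of the best *self-certifying* policy, meaning a policy whose RoS slack covers the statistical error of its own uplift estimate. No compliant algorithm beats this benchmark, even if tailored to the market. One algorithm, Cert-LTE, attains it in all such markets from highest-competing-bid (HoB) feedback. The optimal regret has order $\sqrt{T\log T}$ exactly when an optimal policy satisfies an overlap condition. Otherwise it can reach $T^{2/3}(\log T)^{1/3}$, with an explicit constant, and every intermediate exponent occurs. For segmented markets, the solution gives closed-form optimal holdout rates.

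## 1. Introduction

Advertisers often instruct an auto-bidder to buy as much value as possible subject to a minimum return on spend. The value that matters is incremental: the outcome with the ad minus the outcome without it. Each auction reveals only one of the two.

This makes an RoS target different from a budget. Spend is observed, so a budget can be enforced by stopping. Incremental return must be inferred from the auctions the bidder loses. A bidder that wins every impression in its best segment may be bidding correctly, yet cannot tell how much slack that segment provides for use elsewhere.

Hu et al. (2026) formulate this problem in a linear treatment effect (LTE) model. With HoB feedback and a known Slater margin, their algorithm has $\widetilde O(\sqrt T)$ regret and $\widetilde O(T^{3/4})$ expected violation. They argue that exploration should respond to constraint pressure. We ask what it costs to actually meet the target in a given market, and which experiments achieve that cost.

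**Our Contributions.**

- **An exact lower bound for each market.** We define a static program with optimal loss $\Psi$. Every algorithm that meets the target with high probability has regret at least $(1-o(1))T\Psi$.
- **One algorithm that attains it.** Cert-LTE has regret $(1+o(1))T\Psi$ and zero expected violation. It is given neither the market distributions nor the Slater margin. To first order, all of its regret is the cost of certifying the target.
- **A description of the rates.** We characterize when square-root regret is possible, compute the constants in the square-root and two-thirds regimes, and realize every exponent between them.
- **Optimal holdouts.** An always-won segment should be lost at a rate proportional to its baseline standard deviation divided by the square root of its marginal surplus.

### 1.1. Related Work

**Bidding with Causal Values:** Wen, Han, and Zhou (2025) study unconstrained first-price bidding with linear uplift. They show that overlap is unnecessary there by pairing value error with allocation variance. Wen et al. (2026) treat second-price auctions, and Lin, Yang, and Mo (2026) treat budgeted promotions. Our model and our use of allocation–payment hulls come from Hu et al. (2026). We show that overlap becomes decisive once an RoS target must be met.

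**Online Learning with Constraints:** Feng, Padmanabhan, and Wang (2023) obtain $\widetilde O(\sqrt T)$ regret with exact RoS feasibility when values are known. Vijayan et al. (2025) obtain $\widetilde O(\sqrt T)$ regret and violation when winning reveals the value. In both models, the slack is observable. Safe linear bandits impose a constraint in each round (Amani et al. 2019), whereas ours is cumulative. The ratio of squared slack to variance also appears in constrained pure exploration (*Safely Optimal*, arXiv:2612.41198).

**Regret and Experimental Design:** Simchi-Levi and Wang (2023) identify the tradeoff between regret and treatment-effect estimation. Li, Shi, and Simchi-Levi (2025) give instance-dependent versions up to logarithmic factors. There, precision is a separate objective. Here the constraint determines both the estimand and the precision required. Our change of measure follows Graves and Lai (1997), and our use of a recovery phase follows Lattimore and Szepesvári (2017). The two-thirds constant is a cost-weighted form of the design duality of Elfving (1952).

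### 1.2. Roadmap

Section 2 defines the model and the benchmark. Section 3 gives the HoB estimators, and Section 4 develops Cert-LTE. Section 5 states the guarantees, and Section 6 concludes. Full proofs are in the Electronic Companion.

## 2. Problem Formulation

*Notation.* For $M\succeq0$, let $\|h\|_M=\sqrt{h^\top Mh}$ and $\|\mu\|_{M^{-1}}=\sup\{h^\top\mu:\|h\|_M\le1\}$, which may be infinite. Positive constants $c,C$ depend only on the parameters $d,\kappa,a,K$ below and may change between lines. The horizon $T$ is large in terms of these parameters.

A *market* is the law of i.i.d. tuples $(x_t,m_t,v_{t,0},v_{t,1})$. The context $x_t\in\mathbb R^d$ has norm at most one. The HoB $m_t$ and the potential outcomes $v_{t,j}$ lie in $[0,1]$. The bidder sees $x_t$ and bids $b_t\in[0,1]$. With $o_t=\mathbf 1\{b_t\ge m_t\}$, it pays $o_tb_t$ and observes $m_t$ and $Y_t=v_{t,o_t}$.

**Assumption 2.1 (LTE model).** We have $\mathbb E[v_1-v_0\mid x]=\theta^\top x$ and $m=\phi^\top x+\xi$, where $\xi$ is centered, independent of $x$, and has CDF $G$. Given $x$, the outcomes are independent of $m$.

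Write $F(b\mid x)=G(b-\phi^\top x)$. Let $f_j(x)$ and $\sigma_j^2(x)$ be the conditional mean and variance of $v_j$. A *policy* $\pi$ maps contexts to bid distributions. It has win probability $q_\pi(x)$ and expected payment $p(\pi)$. For a target $\kappa>0$, put
$$\mu(\pi)=\mathbb E[q_\pi(x)x],\qquad r(\pi)=\theta^\top\mu(\pi),\qquad g(\pi)=r(\pi)-\kappa p(\pi).$$

**Assumption 2.2 (Regularity).** For some $K\ge1$:

1. $G$ is $K$-Lipschitz, and some policy has $g(\pi)\ge1/K$.
2. $\mathbb E[xx^\top]\succeq I/K$. Every ball of radius $\varrho\le1$ centered in the context support has probability at least $\varrho^K/K$.
3. On the support, $\sigma_j^2\ge1/K$. For every 1-Lipschitz $\psi$, $|\mathbb E[\psi(v_j)\mid x]-\mathbb E[\psi(v_j)\mid x']|\le K\|x-x'\|^{1/K}$.

Let $\mathcal M_K$ be the class of these markets. The bidder does not know $K$. Parts 2 and 3 are additional to the assumptions of Hu et al. They allow discrete or continuous contexts and nonlinear baselines of any Hölder exponent. We do not require nonnegative uplift. Note that $\|\theta\|,\|\phi\|\le\sqrt K$.

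*RoS benchmark and regret.* Let $\Phi(u)=\max\{r(\pi):g(\pi)\ge u\}$ and $\mathrm{OPT}=\Phi(0)$. Define
$$\mathrm{Regret}_T=T\,\mathrm{OPT}-\mathbb E\sum_{t=1}^To_t\theta^\top x_t .$$
The function $\Phi$ is concave. Its multiplier $\lambda=-\Phi'(0^+)$ lies in $[0,K]$ and satisfies
$$r(\pi)+\lambda g(\pi)\le\mathrm{OPT}\quad\text{for all }\pi.\tag{1}$$
The target *binds* if $\lambda>0$. Let $\mathcal M_K^+$ contain the markets in $\mathcal M_K$ with $\lambda\ge1/K$.

*Compliance.* The slack of the impressions actually purchased is
$$S_t=\theta^\top X_t-\kappa\sum_{i\le t}o_ib_i,\qquad X_t=\sum_{i\le t}o_ix_i .$$
Fix $a\ge1$ and set
$$\alpha=T^{-a},\qquad \ell=\log(1/\alpha),\qquad\beta=\sqrt{2\ell/T}.$$
An algorithm is **compliant** if, for each $K$ and all large $T$, $\Pr(S_T<0)\le\alpha$ in every market of $\mathcal M_K$. The expected violation studied by Hu et al. is $[-\mathbb ES_T]_+$.

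*Self-certifying benchmark.* Define
$$w(x,q)=\frac{q(1-q)}{(1-q)\sigma_1^2(x)+q\sigma_0^2(x)}=\min_{\zeta\in[0,1]}\left\{\frac{q\zeta^2}{\sigma_1^2(x)}+\frac{(1-q)(1-\zeta)^2}{\sigma_0^2(x)}\right\}.\tag{2}$$
This function is concave and $C$-Lipschitz in $q$, and $w\ge4q(1-q)$. Put
$$J(\pi)=\mathbb E[w(x,q_\pi(x))xx^\top],\qquad s(\pi)=\|\mu(\pi)\|_{J(\pi)^{-1}}.$$
The matrix $J(\pi)$ is the semiparametric information about $\theta$ (cf. Chamberlain 1992). Thus $s(\pi)/\sqrt T$ is the standard error with which $\pi$ measures its own value. Call $\pi$ **self-certifying** if $g(\pi)\ge\beta s(\pi)$, and define
$$\Psi=\Psi(\beta)=\mathrm{OPT}-\sup\{r(\pi):g(\pi)\ge\beta s(\pi)\}.\tag{3}$$

## 3. Learning Auction Competition: Additive and Relative Accuracy

We fit two estimators to $n\in[\sqrt T,T]$ pairs $(x_i,m_i)$. These pairs are i.i.d. whatever the bids. One estimator serves planning and the other serves causal inference.

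### 3.1. Additive Accuracy

Let $\hat\phi$ be the least-squares estimate and $\hat G$ the empirical CDF of its residuals. Put $\hat F(b\mid x)=\hat G(b-\hat\phi^\top x)$.

**Lemma 3.1 (Additive HoB band).** For $1\le u\le\log T$, with probability at least $1-Ce^{-cu^2}$, we have $\sup_{b,x}|\hat F-F|\le u/\sqrt n$.

### 3.2. Relative Accuracy

A holdout rate may be of order $T^{-1/3}$, and an additive band is then too coarse. Let $P_n$ be the empirical law. Choose $(\tilde\phi,\tilde G)$ to minimize, within $1/n$,
$$\sup_{A,V}\left|\sqrt{P_n(x\in A,\ m-\tilde\phi^\top x\in V)}-\sqrt{P_n(x\in A)\,\tilde G(V)}\right|.$$
Here $A$ ranges over closed halfspaces, $V$ over half-lines, and $\tilde G(V)$ is the mass of $V$. Put $\tilde F(b\mid x)=\tilde G(b-\tilde\phi^\top x)$, and let $\tilde q_\pi$ be the resulting win probability.

**Lemma 3.2 (Relative HoB band).** With probability at least $1-T^{-a-2}$, there is a function $\delta$ with $\mathbb E_x\delta(x)^2\le C\log^2T/n$ such that, for every policy,
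$$|\tilde q_\pi-q_\pi|\le2\delta\sqrt{\min\{q_\pi,1-q_\pi\}}+\delta^2 .$$

Wen, Han, and Zhou (2025) obtain a band of this form for linear HoBs under smoothness and flat-tail conditions on $G$. Lemma 3.2 needs neither.

## 4. Self-Certifying Learning for Constrained Auto-Bidding

Cert-LTE runs an inexpensive pilot, commits to an estimated solution of (3), and audits that decision before the horizon ends. Throughout, $\epsilon=\ell^{-1/7}$. The policy $\pi_{\rm coin}$ bids $0$ or $1$ with equal probability, so $J(\pi_{\rm coin})\succeq I/K$.

### 4.1. Learning Uplift Values

The algorithm first plays $\pi_{\rm coin}$ for $\lceil\sqrt T\rceil$ rounds. For each $x$ and $j$, take the smallest closed ball around $x$ containing at least $T^{1/4}$ observations of $v_j$. Let $\hat f_j(x)$ and $\hat\sigma_j^2(x)$ be their mean and variance, with the variance clipped to $[1/T,1/4]$.

**Lemma 4.1 (Baseline estimates).** With probability at least $1-T^{-a-2}$, all four estimates have error at most $T^{-c}$ uniformly on the support.

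In the algorithm and its analysis, $w$, $J$, and $s$ are computed with $\hat\sigma_j$. On the event of Lemma 4.1, this changes them by a factor $1+O(T^{-c})$ and preserves the properties listed after (2). The benchmark $\Psi$ always uses the true variances.

Suppose a fixed policy $\pi$ is played for $N$ rounds, with $\tilde F$ fitted on all earlier rounds. Writing $\tilde q_t=\tilde q_\pi(x_t)$, set
$$\psi_t=\frac{(o_t-\tilde q_t)\big(Y_t-(1-\tilde q_t)\hat f_1(x_t)-\tilde q_t\hat f_0(x_t)\big)}{(1-\tilde q_t)\hat\sigma_1^2(x_t)+\tilde q_t\hat\sigma_0^2(x_t)},$$
$$\hat J=\frac1N\sum_tw(x_t,\tilde q_t)x_tx_t^\top,\qquad\hat\theta=\hat J^{-1}\frac1N\sum_t\psi_tx_t.\tag{4}$$
This is a variance-weighted regression of the doubly robust score of Robins, Rotnitzky, and Zhao (1994).

**Lemma 4.2 (Sharp value confidence bound).** Condition on a past in which Lemmas 3.2 and 4.1 hold, with $\tilde F$ fitted on at least $N/\log T$ rounds. Suppose $N\ge\sqrt T$ and $J=J(\pi)\succeq cN^{-1/2}I$. Then $(1-T^{-c})J\preceq\hat J\preceq(1+T^{-c})J$ with probability at least $1-T^{-a-2}$. Moreover, for $1\le u\le\log T$,
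$$\Pr\left(\sqrt N\|\hat\theta-\theta\|_{\hat J}>(1+\epsilon)u\right)\le(12/\epsilon)^de^{-(1+\epsilon)u^2/2}+T^{-a-2}.$$

### 4.2. Allocation–Payment–Information Representation

Represent a policy by the triple $z(\pi)=(\mu(\pi),p(\pi),J(\pi))$. Let $\mathcal K$ be the convex hull of these triples, with the Euclidean norm. For $z=(\mu,p,M)$, define $r(z)$ and $g(z)$ as before. Also put $s_\eta(z)=\|\mu\|_{(M+\eta I)^{-1}}$ and $s=s_0$.

**Lemma 4.3 (Mixing creates information).** Let $\pi=\tau\pi'+(1-\tau)\pi''$ with $\tau\in(0,1]$, and let $e=\mu(\pi')-\mu(\pi'')$. Then
$$J(\pi)\succeq\tau J(\pi')+(1-\tau)J(\pi''),\qquad J(\pi)\succeq4\tau(1-\tau)ee^\top.$$
Consequently,
$$\|\mu(\pi')-\mu(\pi)\|_{J(\pi)^{-1}}\le\tfrac12\sqrt{(1-\tau)/\tau},\qquad s(\pi)\le\tau^{-1/2}\big(s(\pi')+\sqrt{1-\tau}\big).$$

The second matrix inequality is a policy-level form of action centering (Krishnamurthy, Wu, and Syrgkanis 2018). By the first, each point of $\mathcal K$ is matched by a policy with the same $(\mu,p)$ and at least as much information.

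**Lemma 4.4 (Repair).** For every $z\in\mathcal K$ and $\eta\ge0$, some $z'\in\mathcal K$ satisfies $g(z')\ge\beta s(z')$ and
$$r(z')\ge r(z)-C\big([\beta s_\eta(z)-g(z)]_++\eta+\beta^2\big).$$
The same holds for any bounded $\theta$ and any convex set of triples with $\|\mu\|\le1$ and $M\succeq0$, provided one of its points has $g\ge c$ and $M\succeq cI$.

To estimate $\mathcal K$ from an epoch of $n$ rounds, fit $\hat F$ on the first half. For policies on the bid grid $\{0,1/T,\dots,1\}$, let $\hat z(x,\pi)$ be the triple at context $x$ computed with $\hat F$. Let $\hat{\mathcal K}$ be the convex hull of the first-half averages of $\hat z(x_i,\pi)$.

A target $z\in\hat{\mathcal K}$ is converted into a policy by the approachability rule of Blackwell (1956). Start from $U_0=0$ and pass through the second-half contexts $x_i$. Let $\pi^i$ maximize $\langle U_{i-1},\hat z(x,\cdot)\rangle$ at every $x$, and set $U_i=U_{i-1}+z-\hat z(x_i,\pi^i)$. Let $\pi[z]$ be the uniform mixture of the $\pi^i$.

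**Lemma 4.5 (Planning accuracy).** Condition on Lemma 4.1, and let $z=(\mu,p,M)\in\hat{\mathcal K}$ be chosen without the second half. For $1\le u\le\log T$, with probability at least $1-Ce^{-cu^2}$:

1. $\hat{\mathcal K}$ and $\mathcal K$ are within Hausdorff distance $u/\sqrt n$;
2. $(\mu(\pi[z]),p(\pi[z]))$ is within $u/\sqrt n$ of $(\mu,p)$, and $J(\pi[z])\succeq M-(u/\sqrt n)I$.

### 4.3. Pilot Bid Selection

The pilot must cost $o(T\Psi)$ although even the order of $\Psi$ is unknown. Define the convex loss
$$\mathcal L(\pi)=\max\{\mathrm{OPT}-r(\pi),\,-g(\pi),\,0\}.$$
Let $\hat r,\hat g,\widehat{\mathrm{OPT}},\hat{\mathcal L}$ be the corresponding objects on $\hat{\mathcal K}$ under the current estimate of $\theta$. Given $\gamma>0$, compute for $\Gamma=\gamma,2\gamma,4\gamma,\dots$
$$z_\Gamma\in\arg\min_{z\in\hat{\mathcal K}}\big\{\hat{\mathcal L}(z)-\Gamma\log\det(M+\gamma I)\big\}.\tag{5}$$
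Return the first $z_\Gamma$ with $\gamma s_\gamma(z_\Gamma)\le\Gamma$. Since $s_\gamma\le\gamma^{-1/2}$, the search stops with $\Gamma\le2\sqrt\gamma$.

The barrier follows Foster et al. (2020), and our induction over epochs follows Agarwal et al. (2014). The stopping test matches the barrier weight to the market's cost of measurement.

### 4.4. The Cert-LTE Algorithm

Set $n_k=2^k\lceil\sqrt T\rceil$, $\gamma_k=n_k^{-1/2}$, and $\bar k=\max\{k:n_k\le\epsilon T\}$. Let $T_0=\sum_{k=0}^{\bar k}n_k$ and $T_1=\lfloor(1-\epsilon)T\rfloor$.

**Algorithm 1 (Cert-LTE).** *Input:* $T,\kappa,a$.

1. **Burn-in.** Play $\pi_{\rm coin}$ for $n_0$ rounds and fit $\hat f_j,\hat\sigma_j$. Set $\pi_1=\pi_{\rm coin}$.
2. **Pilot.** For $k=1,\dots,\bar k$, play $\pi_k$ for $n_k$ rounds. From the first half, compute $\hat{\mathcal K}$ and, by (4), $\hat\theta_k$. Obtain $z_k$ from (5) with $\gamma=\gamma_k$. Set $\pi_{k+1}=(1-\gamma_k)\pi[z_k]+\gamma_k\pi_{\rm coin}$.
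3. **Planning.** Using the last epoch, let $z^\star$ maximize $\hat r$ over $\{z\in\hat{\mathcal K}:\hat g(z)\ge\beta s(z)\}$. Let $z^+$ maximize $\hat g$, and put $\hat\delta=\hat g(z^+)$. With $\bar\pi$ the time average of the policies played so far, set
$$\hat\pi=(1-\epsilon-\epsilon\beta)\,\pi[z^\star]+\epsilon\bar\pi+\epsilon\beta\,\pi_{\rm coin}.$$
4. **Audit.** Play $\hat\pi$ for $N=T_1-T_0$ rounds. Compute (4) on those rounds and set
$$\Theta=\big\{\theta':\|\theta'-\hat\theta\|_{\hat J}\le(1+\epsilon)\sqrt{2\ell/N}\big\}.$$
5. **Recovery.** For $t\ge T_1$, define
$$\underline S_t=\min_{\theta'\in\Theta}\theta'^\top X_t-\kappa\sum_{i\le t}o_ib_i,\qquad R_t=\underline S_t+(T-t)\hat\delta/2.$$
Continue with $\hat\pi$ until $R_t\le\sqrt T$. From then on, play $\pi[z^+]$.

If a step is undefined, the algorithm bids zero for the remaining rounds.

## 5. Regret Guarantees and Instantiations

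### 5.1. The Optimal Regret

**Theorem 5.1 (Exact instance-optimal regret).** Fix $d,\kappa,a$. For every $K$, the following hold as $T\to\infty$.

**(a)** Every compliant algorithm satisfies, uniformly over $\mathcal M_K^+$,
$$\mathrm{Regret}_T\ge(1-o(1))\,T\Psi .$$

**(b)** Cert-LTE is compliant, and for large $T$ its expected violation is zero throughout $\mathcal M_K$. Uniformly over $\mathcal M_K^+$,
$$\mathrm{Regret}_T\le\big(1+C(\log T)^{-1/15}\big)\,T\Psi .$$

The full proof is in Sections EC.3.1 and EC.3.2.

*Proof sketch.* For (a), condition on an event of small regret and average the algorithm's policies over that event. If the average is far from self-certifying, a small perturbation of the two outcome laws makes the slack negative and cannot be detected at level $\alpha$. For (b), the pilot estimates the slack of every near-optimal policy to within $o(\Psi)$. The committed policy therefore nearly solves (3), and recovery lasts only $o(T\Psi)$ rounds.

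**Remark 5.2 (Scope of the lower bound).** Part (a) holds even if the context and HoB laws are known, and it also covers binary feedback. Suppose outcomes are Bernoulli, uplift is bounded away from zero, and $\|\theta\|<1$. Then the perturbed markets can be coupled with $v_1\ge v_0$ and have $\|\theta\|\le1$, as Hu et al. require.

### 5.2. Evaluating the Benchmark

Let $\Pi^*$ be the set of optimal policies and $s_*=\inf_{\pi\in\Pi^*}s(\pi)$. Let $\underline p(x,q)$ be the least expected payment that wins with probability $q$. Define the Lagrangian gap and the *price of information* by
$$\Delta(x,q)=\max_{q'}\big\{(1+\lambda)q'\theta^\top x-\lambda\kappa\underline p(x,q')\big\}-\big\{(1+\lambda)q\,\theta^\top x-\lambda\kappa\underline p(x,q)\big\},$$
$$\rho(x)=\inf_{0<q<1}\frac{\Delta(x,q)}{w(x,q)}.$$
Finally, put
$$\mathcal E=\inf_{\pi\in\Pi^*}\sup\big\{h^\top\mu(\pi):(h^\top x)^2\le\rho(x)\text{ a.s.}\big\}.$$

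**Theorem 5.3 (Rates and constants).** In every regular market with $\lambda>0$, the order of $T\Psi$ is at least $\sqrt{T\ell}$ and at most $(T^2\ell)^{1/3}$. Moreover:

**(a)** $T\Psi/\sqrt{2T\ell}\to\lambda s_*\in(0,\infty]$.

**(b)** If $\Phi$ is differentiable at zero, then $T\Psi/(T^2\ell)^{1/3}\to3(\lambda^2\mathcal E^2/2)^{1/3}$.

**(c)** For each $e\in(1/2,2/3)$, some market with $d=2$ and $\kappa=1$ has $T\Psi\asymp T^e\ell^{1-e}$.

Thus the square-root rate holds exactly when, for some optimal $\pi$, the vector $\mu(\pi)$ lies in the essential span of the contexts with $0<q_\pi(x)<1$. In those markets, Cert-LTE has $O(\sqrt{T\log T})$ regret and zero expected violation, in place of the earlier $\widetilde O(T^{3/4})$ violation. In (b), the optimal design spends one third of the regret on experimentation and two thirds on the safety margin.

**Corollary 5.4 (Optimal holdouts by segment).** In the setting of Theorem 5.3(b), let $x$ equal the $i$th basis vector $e_i$ with probability $\nu_i$. Let $\mathcal W$ be the segments that a given optimal policy always wins. Their marginal surpluses are $\Delta_i=(1+\lambda)\theta_i-\lambda\kappa\,\partial_q\underline p(e_i,1^-)$. Then
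$$\mathcal E=\sum_{i\in\mathcal W}\nu_i\,\sigma_0(e_i)\sqrt{\Delta_i}.$$
If $\mathcal W\ne\varnothing$ and these surpluses are positive, the benchmark is attained to first order by losing segment $i\in\mathcal W$ at rate
$$\frac{\sigma_0(e_i)}{\sqrt{\Delta_i}}\left(\frac{\lambda^2\ell}{2\mathcal ET}\right)^{1/3}.$$

*Example.* Take $\kappa=1$ and two equally likely segments. Their HoBs are uniform on $[0,\frac12]$ and $[\frac12,1]$, and their uplifts are $\frac58$ and $\frac12$. Outcomes are Bernoulli with baseline $\frac15$. The optimal win probabilities are $(1,\frac12)$, with $\lambda=1$, $\Delta_1=\frac14$, and $\mathcal E=\frac1{10}$. The optimal regret is asymptotic to $3(T^2\ell/200)^{1/3}$.

A control observation in the first segment costs $\frac14$ in Lagrangian value when obtained by shading the bid slightly. It costs $\frac34$ when obtained by bidding zero.

## 6. Conclusion

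The best compliant auto-bidder performs, to first order, like the best static policy that can certify its own return. That policy is determined by the RoS shadow price and by the local price of control observations. Our result is asymptotic in fixed dimension, and the convergence rate we prove is logarithmic. We do not determine the optimal regret for nonbinding targets or give a matching algorithm under binary feedback.

---

# Electronic Companion

## EC.1. Auxiliary Estimation Results

### EC.1.1. Proof of Lemma 3.1

The empirical second-moment matrix dominates $I/(2K)$ except with probability $Ce^{-cn}$. Hoeffding's inequality for $\sum x_i\xi_i$ then gives $\sqrt n\|\hat\phi-\phi\|$ the stated tail. Each residual is within $\|\hat\phi-\phi\|$ of its true value. If $G_n$ is the empirical CDF of the $\xi_i$, monotonicity gives
$$\sup|\hat F-F|\le\|G_n-G\|_\infty+2K\|\hat\phi-\phi\|.$$
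The Dvoretzky–Kiefer–Wolfowitz inequality finishes the proof. ∎

### EC.1.2. Proof of Lemma 3.2

The events in the criterion form a class whose VC dimension is bounded in terms of $d$. We use the relative deviation inequalities for such classes (Boucheron et al. 2005, Theorem 5.1). With probability at least $1-T^{-a-2}$, they give
$$|\sqrt{P_n(B)}-\sqrt{P(B)}|\le e_n:=C\sqrt{\log T/n}$$
for every event $B$ in the class.

The true pair therefore has criterion at most $2e_n$, and the fitted pair has criterion at most $3e_n$. Put $\tilde\xi=m-\tilde\phi^\top x$. Passing back to $P$ gives
$$\left|\sqrt{P(\tilde\xi\in V\mid x\in A)}-\sqrt{\tilde G(V)}\right|\le5e_n/\sqrt{P(A)}.$$

Let $h=\tilde\phi-\phi$, $A_\pm(x)=\{x':\pm h^\top(x'-x)\ge0\}$, and $\tau(x)=\min_\pm P(A_\pm(x))$. The probability $P(\tilde\xi\in V\mid x)$ is monotone in $h^\top x$. It therefore lies between its averages over $A_+(x)$ and $A_-(x)$. With $\delta=\min\{1,5e_n/\sqrt\tau\}$, we obtain at every bid
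$$|\sqrt F-\sqrt{\tilde F}|\le\delta,\qquad|\sqrt{1-F}-\sqrt{1-\tilde F}|\le\delta.$$
Hence $|F-\tilde F|\le2\delta\sqrt{\min\{F,1-F\}}+\delta^2$. Jensen's inequality extends this to randomized bids. Finally, $\Pr(\tau(x)\le t)\le2t$, so
$$\mathbb E\delta^2\le\int_0^1\min\{1,50e_n^2/t\}\,dt\le C\log^2T/n.\qquad∎$$

### EC.1.3. Proof of Lemma 4.1

Take a $\varrho$-net of the support with $\varrho=T^{-1/(8K)}$. Each net ball contains at least $cT^{3/8}$ observations of each outcome in expectation. By Chernoff's bound, all averaging balls have radius at most $2\varrho$ with the required probability. The first two moments then have bias at most $C\varrho^{1/K}$.

Condition on the contexts and allocations. Balls cut out at most $(n_0+1)^{d+1}$ subsets of the sample. Hoeffding's inequality and a union bound limit the sampling error to $CT^{-1/8}\sqrt{\log T}$. ∎

### EC.1.4. Proof of Lemma 4.2

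Write $q=q_\pi(x)$ and $e_j=f_j-\hat f_j$. Let $V\ge c$ be the denominator of $\psi$, and put $\chi=\psi-w(x,\tilde q)\theta^\top x$. Expansion gives
$$V\chi=(o-\tilde q)\big[(Y-f_o(x))+(1-\tilde q)e_1+\tilde qe_0\big].$$
The term $Y-f_o(x)$ is centered given $(x,o)$. Therefore $|\chi|\le C$ and
$$|\mathbb E[\chi\mid x]|\le CT^{-c}|q-\tilde q|,\qquad\mathbb E[\chi^2\mid x]\le(1+CT^{-c})w(x,q)+C|q-\tilde q|.$$

Fix $h$ with $\|h\|_J=1$, so that $\|h\|\le CN^{1/4}$. Lemma 3.2 and Cauchy–Schwarz give
$$\mathbb E\big[|h^\top x|\,|q-\tilde q|\big]\le C\sqrt{\mathbb E\delta^2}+\|h\|\,\mathbb E\delta^2\le\log^2T/\sqrt N.$$
In particular, $\mathbb E[(h^\top x)^2|q-\tilde q|]\le T^{-c}$.

The variable $w(x,\tilde q)(h^\top x)^2$ thus has mean $1+O(T^{-c})$ and lies in $[0,C\sqrt N]$. Bernstein's inequality for finitely many $h$, followed by polarization, proves the matrix claim.

The variable $\chi h^\top x$ has absolute mean at most $T^{-c}/\sqrt N$, variance at most $1+T^{-c}$, and magnitude at most $CN^{1/4}$. For $1\le u'\le2\log T$, Bernstein's inequality gives
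$$\Pr\Big(N^{-1/2}\sum_t\chi_th^\top x_t>u'\Big)\le\exp\{-(1-T^{-c})u'^2/2\}.$$
Apply this on an $\epsilon/4$-net of the $J$-unit sphere. The net has at most $(12/\epsilon)^d$ points and recovers the dual norm up to a factor $1-\epsilon/4$. Now use
$$\|\hat\theta-\theta\|_{\hat J}=\Big\|N^{-1}\sum_t\chi_tx_t\Big\|_{\hat J^{-1}}$$
and take $u'=(1+\epsilon)(1-\epsilon/4)(1-T^{-c})u$. Since $(1-T^{-c})u'^2\ge(1+\epsilon)u^2$, the result follows. ∎

## EC.2. Auxiliary Optimization and Online-Learning Results

A policy's allocation and payment functions form a measurable selection of the compact sets $\mathrm{conv}\{(F(b\mid x),bF(b\mid x)):b\in[0,1]\}$. Every such selection comes from a policy. These selections form a weakly compact convex subset of $L^2$, on which $\mu,r,g$ are weakly continuous. In particular, an optimal policy $\pi^*$ exists. The function $s^2=\sup_h\{2h^\top\mu-h^\top Jh\}$ is convex and weakly lower semicontinuous.

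### EC.2.1. Proof of Lemma 4.3

The first inequality is concavity of $w$. For the second, use
$$w(x,q_\pi)\ge4q_\pi(1-q_\pi)\ge4\tau(1-\tau)(q_{\pi'}-q_{\pi''})^2$$
and Jensen's inequality. The consequences follow from $\mu(\pi')-\mu(\pi)=(1-\tau)e$, from $J(\pi)\succeq\tau J(\pi')$, and from the triangle inequality. ∎

### EC.2.2. Proof of Lemma 4.4

Let $z_0$ have $g(z_0)\ge c_0$ and $M_0\succeq c_0I$. In $\mathcal K$, such a point comes from mixing the Slater policy with a little $\pi_{\rm coin}$. Put
$$e=[\beta s_\eta(z)-g(z)]_+,\qquad\eta'=\eta+16\beta^2/c_0^2,\qquad\tau=4(e+\eta')/c_0 .$$
If $\tau\ge1$, take $z'=z_0$, which is self-certifying for large $T$. Otherwise, take $z'=(1-\tau)z+\tau z_0$. Its matrix dominates both $(1-\tau)(M+\eta'I)$ and $\tau c_0I$. Hence
$$\beta s(z')\le\beta s_{\eta'}(z)+\beta\sqrt{\tau/c_0}\le\beta s_{\eta'}(z)+\tau c_0/4.$$
Since $\beta s_{\eta'}(z)\le c_0/4$ and $e\le\tau c_0/4$,
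$$g(z')\ge(1-\tau)(\beta s_{\eta'}(z)-e)+\tau c_0\ge\beta s_{\eta'}(z)+\tau c_0/2.$$
In either case, the loss in $r$ is at most $C\tau$. ∎

**Lemma EC.1 (Order of the benchmark).** On $\mathcal M_K^+$, we have $c\beta\le\Psi\le C\beta^{2/3}$.

*Proof.* For the upper bound, apply Lemma 4.4 to $z(\pi^*)$ with $\eta=\beta^{2/3}$. For the lower bound, (1) shows that a self-certifying policy loses at least $\lambda\beta s(\pi)$. Since $J\preceq CI$, we have $s(\pi)\ge c\,r(\pi)$. Either $r(\pi)\ge\mathrm{OPT}/2\ge1/(2K)$, or the loss is already at least $1/(2K)$. ∎

### EC.2.3. Proof of Lemma 4.5

Let $z(x,\pi)$ be the per-context triple under the true $F$. The support function of $\mathcal K$ in direction $U$ is $\mathbb E\max_\pi\langle U,z(x,\pi)\rangle$. That of $\hat{\mathcal K}$ is the empirical mean of $\max_\pi\langle U,\hat z(x,\pi)\rangle$.

For $\|U\|\le1$, the two integrands differ by at most $C(\sup|\hat F-F|+1/T)$. The true integrand is bounded and Lipschitz in the finite-dimensional parameter $U$. By Dudley's entropy bound and McDiarmid's inequality, its empirical mean has uniform error at most $Cu/\sqrt n$ with probability at least $1-e^{-u^2}$. Together with Lemma 3.1, this proves part 1 up to a rescaling of $u$.

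Condition on this event. The same comparison and the choice of $\pi^i$ give
$$\mathbb E[\langle U_{i-1},U_i-U_{i-1}\rangle\mid\text{past}]\le Cu\|U_{i-1}\|/\sqrt n .$$
By concavity of the square root, the increments of $\sqrt{n+\|U_i\|^2}$ have conditional mean at most $Cu/\sqrt n$. They are also bounded. Azuma's inequality gives $\|U_{n/2}\|\le Cu\sqrt n$ with the required probability.

A second application of Azuma's inequality shows that the average of the $z(\pi^i)$ is within $Cu/\sqrt n$ of $z$. Lemma 4.3 and a rescaling of $u$ give part 2. ∎

### EC.2.4. Accuracy and Cost of the Pilot

Let $\pi^{(t)}$ be the policy used in round $t$ given the history. Let $Z\ge1$ be the least number for which the following hold.

- The conclusions of Lemma 4.5 hold with $u=Z$ for every target used.
- $\|\hat\theta_k-\theta\|_{J(\pi_k)}\le Z\gamma_k$ for all $k$, and the audit estimate has $\|\hat\theta-\theta\|_{\hat J}\le Z/\sqrt T$.
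- For all $t$, the quantities $X_t$ and $S_t$ are within $Z\sqrt T$ of $\sum_{i\le t}\mu(\pi^{(i)})$ and $\sum_{i\le t}g(\pi^{(i)})$, respectively.

Let $\mathcal G$ be the event that $Z\le\log T$ and that Lemma 4.1, Lemma 3.2, and the matrix claim of Lemma 4.2 hold whenever used. The weights on $\pi_{\rm coin}$ supply the eigenvalue condition of Lemma 4.2. There are $O(\log T)$ applications of these lemmas, and the last item follows from the maximal Azuma inequality. Thus
$$\Pr(\mathcal G^c)\le T^{-a-1},\qquad\Pr(\mathcal G,\,Z>u)\le(\log T)^Ce^{-cu^2}+T^{-a-1}.\tag{6}$$

On $\mathcal G$, we have $\|\hat\theta_k-\theta\|\le CZ\sqrt{\gamma_k}\le T^{-1/9}$. Every $\hat{\mathcal K}$ therefore contains a point with $\hat g\ge c$ and $M\succeq cI$, and all steps of the algorithm are defined.

Write $A\lesssim B$ for $A\le CZ^CB$, and $O^*(B)$ for a term of magnitude $\lesssim B$. Define
$$H(\gamma)=\inf_\pi\{\mathcal L(\pi)+\gamma(1+s(\pi))\}.$$
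Then $H(\gamma)\ge\gamma$, and $H(\gamma)/\gamma$ is nonincreasing.

**Lemma EC.2 (Pilot guarantee).** On $\mathcal G$, for every $k$ there is $D_k$ with $Z\gamma_k\le D_k\lesssim H(\gamma_k)$ such that
$$|(\hat\theta_k-\theta)^\top\mu(\pi)|^2\le D_k\big(D_k+\mathcal L(\pi)\big)\quad\text{for all }\pi.\tag{7}$$
Moreover, $\mathcal L(\pi_{k+1})\lesssim H(\gamma_k)$.

*Proof.* For $k=1$, take $D_1=CZ\gamma_1$. Assume (7) in epoch $k$, and abbreviate $D=D_k$, $\gamma=\gamma_k$, and $H=H(\gamma)$. Call $z\in\hat{\mathcal K}$ and $\pi$ *partners* if their $(\mu,p)$ coordinates are within $2Z\gamma$. Every $z$ has a partner. Every $\pi$ has a partner whose matrix is also within $Z\gamma$ of $J(\pi)$.

*Step 1: The two losses are comparable.* For partners, (7) bounds both $|\hat r(z)-r(\pi)|$ and $|\hat g(z)-g(\pi)|$ by $\mathcal L(\pi)/2+CD$. Mixing a partner of $\pi^*$ with the strictly feasible point of $\hat{\mathcal K}$ gives $\widehat{\mathrm{OPT}}\ge\mathrm{OPT}-CD$. This implies the first inequality below. Applying that inequality to the empirical optimizer gives the second, and the third then follows:
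$$\mathcal L(\pi)\le2\hat{\mathcal L}(z)+CD,\qquad\widehat{\mathrm{OPT}}\le\mathrm{OPT}+CD,\qquad\hat{\mathcal L}(z)\le2\mathcal L(\pi)+CD.\tag{8}$$

*Step 2: The barrier covers all good policies.* Fix $\Gamma\ge\gamma$. Write $z_\Gamma=(\mu_\Gamma,p_\Gamma,M_\Gamma)$ and $B=M_\Gamma+\gamma I$. First-order optimality in (5) gives, for all $z\in\hat{\mathcal K}$,
$$\hat{\mathcal L}(z_\Gamma)+\Gamma\operatorname{tr}\big(B^{-1}(M+\gamma I)\big)\le\hat{\mathcal L}(z)+d\Gamma .$$
In particular, $\hat{\mathcal L}(z_\Gamma)\le d\Gamma$. Applying the display to a partner of $\pi$ and using (8) yields
$$J(\pi)\preceq CZ\Big(1+\frac{\mathcal L(\pi)+D}{\Gamma}\Big)B.\tag{9}$$
A partner $\pi'$ of $z_\Gamma$ has $\mathcal L(\pi')\le C(\Gamma+D)$ and $\|\mu(\pi')-\mu_\Gamma\|_{B^{-1}}\le2Z\sqrt\gamma\le1$. Apply (9) to $(\pi+\pi')/2$ and use Lemma 4.3. This gives
$$\|\mu(\pi)-\mu_\Gamma\|_{B^{-1}}^2\le CZ\Big(1+\frac{\mathcal L(\pi)+D}{\Gamma}\Big).\tag{10}$$

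*Step 3: The search stops early.* Choose $\pi$ with $\mathcal L(\pi)+\gamma(1+s(\pi))\le2H$. By (9) and (10),
$$\gamma^2\|\mu_\Gamma\|_{B^{-1}}^2\le CZH^2\big(1+(H+D)/\Gamma\big).$$
Put $\omega_k=1+D/H$. The right side is at most $\Gamma^2$ once $\Gamma\ge CZH\omega_k^{1/3}$. The returned weight therefore satisfies $\Gamma\le CZH\omega_k^{1/3}$.

*Step 4: The error contracts.* At the returned weight, $\gamma\|\mu_\Gamma\|_{B^{-1}}\le\Gamma$. Lemma 4.5 and the coin component give $B\preceq CZJ(\pi_{k+1})$. Combining these facts with (10) and $\gamma\le\Gamma$,
$$|(\hat\theta_{k+1}-\theta)^\top\mu(\pi)|^2\le CZ^3\gamma^2\|\mu(\pi)\|_{B^{-1}}^2\le CZ^4\Gamma\big(\Gamma+D+\mathcal L(\pi)\big).$$
So (7) holds in the next epoch with
$$D_{k+1}=CZ^4\sqrt{\Gamma(\Gamma+D)}\le CZ^5H\omega_k^{2/3}.$$
Since $H(\gamma_{k+1})\ge H/\sqrt2$, we get $\omega_{k+1}\le C_0Z^5\omega_k^{2/3}$ with $C_0$ independent of $k$. Enlarge $C_0$ so that $\omega_1\le C_0Z$. Induction then gives $\omega_k\le C_0^3Z^{15}$ for all $k$. Finally, (8) gives $\mathcal L(\pi_{k+1})\le C(\Gamma+D)\lesssim H$. ∎

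## EC.3. Main Theorem Proofs

### EC.3.1. Proof of Theorem 5.1(a)

Let $\Pi=T^{-1}\sum_t\pi^{(t)}$ be the algorithm's random average policy. Then $\mathrm{Regret}_T=T\,\mathbb E[\mathrm{OPT}-r(\Pi)]$. The martingale errors $S_T-Tg(\Pi)$ and $X_T-T\mu(\Pi)$ are $O(\sqrt T)$ in $L^2$, and $T^{-1/2}=o(\Psi)$ by Lemma EC.1.

By (1) and compliance, the negative part of $\mathrm{OPT}-r(\Pi)$ has mean $O(T^{-1/2}+\alpha)=o(\Psi)$. It therefore suffices to show, for each fixed $\varepsilon\in(0,1)$, that
$$\Pr\big(\mathrm{OPT}-r(\Pi)\le(1-\varepsilon)\Psi\big)\to0$$
uniformly over $\mathcal M_K^+$. Suppose this fails along a sequence of horizons and markets. Fix a small $\iota>0$. The constants $C$ below do not depend on $\iota$.

*Step 1: Localize the slack.* On the displayed event, (1) gives $g(\Pi)\le K\Psi$. Compliance gives $g(\Pi)\ge-\Psi$ with probability tending to one. Hence there is a deterministic $u=O(\Psi)$ such that
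$$A=\{\mathrm{OPT}-r(\Pi)\le(1-\varepsilon)\Psi,\ \ u-2\iota\Psi\le g(\Pi)\le u-\iota\Psi\}$$
has probability bounded away from zero. Given $A$, we have $0\le S_T\le Tu$ with probability tending to one, so $u\ge0$. Put $\pi_A=\mathbb E[\Pi\mid A]$.

*Step 2: Smooth the least favorable direction.* For a function $\zeta$ with values in $[0,1]$, define the affine map
$$\mathcal I(\pi)=\mathbb E\left[\left(\frac{q_\pi\zeta^2}{\sigma_1^2}+\frac{(1-q_\pi)(1-\zeta)^2}{\sigma_0^2}\right)xx^\top\right]\succeq J(\pi).$$
We construct a $CT^K$-Lipschitz $\zeta$ and a policy $\pi_B$ whose $(\mu,p)$ is within $C/T$ of that of $\pi_A$, such that
$$\mathcal I(\pi_A)\preceq J(\pi_B)+CI/T.\tag{11}$$

Let $\{\chi_i\}$ be the partition of unity by tensor hat functions on a grid of mesh $T^{-K}$. On each hat, the quantities $x$, $\sigma_j^2(x)$, and $F(b\mid x)$ vary by at most $C/T$. For each hat with $\mathbb E\chi_i>0$, choose a support point $x^i$ in it. Let $\varpi_i$ be the law of the bid of $\pi_A$ when contexts are reweighted by $\chi_i$. Let $q_i$ be its win probability at $x^i$, and let $\zeta_i$ minimize (2) at $(x^i,q_i)$. Set $\zeta_i=0$ for the other hats.

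Define $\zeta=\sum_i\chi_i\zeta_i$ and $\pi_B=\sum_i\chi_i\varpi_i$. The claim about $(\mu,p)$ follows hat by hat. Convexity in $\zeta$ gives
$$\mathcal I(\pi_A)\preceq\sum_i\mathbb E[\chi_i]\,w(x^i,q_i)\,x^i(x^i)^\top+CI/T.$$
Concavity of $w$ bounds this sum by $J(\pi_B)+CI/T$, which proves (11).

*Step 3: Construct the alternative markets.* Set
$$B=\mathcal I(\pi_A)+T^{-1/2}I,\qquad\bar s=\|\mu(\pi_A)\|_{B^{-1}},\qquad h=B^{-1}\mu(\pi_A)/\bar s.$$
Here $\bar s>0$ because $r(\pi_A)>0$. We have $\|h\|_B=1$, $h^\top\mu(\pi_A)=\bar s$, and $\|h\|\le T^{1/4}$.

For $1\le i\le\lceil\iota^{-3}\rceil$, put $t_i=(1-\iota)\beta/\sqrt{i\iota}$. Define a market $Q_i$ by multiplying the conditional law of $v_j$ by $1+e_j(x)(v_j-f_j(x))/\sigma_j^2(x)$, where
$$e_1=-t_i\zeta\,h^\top x,\qquad e_0=t_i(1-\zeta)\,h^\top x .$$
This shifts $f_j$ by $e_j$, so the uplift parameter becomes $\theta-t_ih$.

The functions $e_j$ are bounded by $T^{-1/5}$ and are $CT^K$-Lipschitz. They are therefore Hölder with exponent $1/(5K+1)$ and constant $C$. The conditional mean of a 1-Lipschitz $\psi(v_j)$ changes by $e_j\operatorname{Cov}(\psi(v_j),v_j\mid x)/\sigma_j^2$, which is again Hölder. Variances and the Slater margin change by $o(1)$. Thus all $Q_i$ lie in one class $\mathcal M_{K'}$ that does not depend on $T$.

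*Step 4: Change measure.* The likelihood ratio of the observed history is $dQ_i/dP=\prod_t(1+U_t)$. Under $P$, the $U_t$ are martingale differences bounded by $CT^{-1/5}$. Their total predictable variation is $Tt_i^2W$, where $W=h^\top\mathcal I(\Pi)h$. On $\{W\le i\iota\}$, this variation is at most $2(1-\iota)^2\ell$.

Stop the sums before the variation exceeds $2\ell$. By Chebyshev's inequality, the stopped $\sum U_t$ is $O_P(\sqrt\ell)$, and the stopped $\sum U_t^2$ is within $o_P(1)$ of its compensator. On $\{W\le i\iota\}$, a Taylor expansion therefore gives
$$\log(dP/dQ_i)\le(1-\iota)^2\ell+o_P(\ell).$$
Compliance in $Q_i$ says that $Q_i(S_T<t_ih^\top X_T)\le e^{-\ell}$, where $S_T$ is still computed with $\theta$. Hence
$$P\big(W\le i\iota,\ S_T<t_ih^\top X_T\big)\le e^{(1-\iota)\ell}e^{-\ell}+o(1)\to0.$$

Let $V=h^\top\mu(\Pi)$, so that $h^\top X_T/T=V+o_P(1)$. Since $\mathbb E[W\mid A]\le1$, we have $\Pr(W>\iota^{-2}\mid A)\le\iota^2$. Take a union bound over the finitely many $i$, and use the smallest $i$ with $W\le i\iota$. On a subevent of $A$ with conditional probability at least $1-2\iota^2$, we obtain
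$$(1-\iota)\beta(V-\iota)\le u\sqrt{W+\iota}.\tag{12}$$

*Step 5: Average.* We have $\mathbb E[V\mid A]=\bar s$. By Jensen's inequality,
$$\operatorname{Var}(V\mid A)\le\mathbb E[q_{\pi_A}(1-q_{\pi_A})(h^\top x)^2]\le h^\top\mathcal I(\pi_A)h\le1.$$
The excluded part of $A$ therefore contributes at most $2\iota(\bar s+1)$ to the mean of $V$. Averaging (12) gives
$$(1-\iota)\beta\big(\bar s-3\iota(\bar s+1)\big)\le u\sqrt{1+\iota}.$$
Recall that $\beta\le C\Psi$ and $u\le g(\pi_A)+2\iota\Psi\le C\Psi$. It follows that $\beta\bar s\le g(\pi_A)+C\iota\Psi$.

With $\eta=2T^{-1/2}$, (11) now gives $\beta s_\eta(z(\pi_B))\le g(\pi_B)+C\iota\Psi$. Lemma 4.4 produces a self-certifying policy with loss at most $(1-\varepsilon+C\iota)\Psi$. For small $\iota$, this contradicts (3). ∎

### EC.3.2. Proof of Theorem 5.1(b)

Put $J=J(\hat\pi)$, so that $J\succeq c\epsilon\beta I$. On $\mathcal G$, since $N\ge(1-4\epsilon)T$ and $T^{-1/2}\le\epsilon\beta$,
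$$\|\theta'-\theta\|_J\le(1+CZ\epsilon)\beta\quad\text{for all }\theta'\in\Theta.\tag{13}$$

*Step 1: Compliance on $\mathcal M_K$.* Apply Lemma 4.2 with $u=\sqrt{2\ell}$. Because $\epsilon\ell/\log(1/\epsilon)\to\infty$, we get $\Pr(\theta\notin\Theta)=o(\alpha)$.

On $\mathcal G$, every $\hat\theta_k$ and every point of $\Theta$ is within $T^{-1/9}$ of $\theta$. Also $\hat g(z_k)\ge-2d\sqrt{\gamma_k}$ and $\hat g(z^\star)\ge0$. Every policy played after epoch 1 and up to time $T_1$ therefore has $g\ge-CT^{-1/9}$. Consequently,
$$\underline S_{T_1}\ge-CT^{8/9},\qquad\hat\delta\ge1/(2K),\qquad g(\pi[z^+])\ge\hat\delta-CT^{-1/9}.$$
These inequalities and the bound on $\Theta$ are determined at time $T_1$. Condition on a history that satisfies them. Then $R_{T_1}>\sqrt T$, and $R_t$ has bounded increments.

If recovery never starts, $R_T\ge\sqrt T-C$. Otherwise, it starts with $R_t\ge\sqrt T-C$, and the later increments have conditional mean at least $\hat\delta/4$. Azuma's inequality gives $R_T\ge\sqrt T/2$ except with probability $e^{-c\sqrt T}$.

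When $\theta\in\Theta$, we have $S_T\ge R_T$. Hence $\Pr(S_T<\sqrt T/2)=o(\alpha)$. Since $S_T\ge-(1+\kappa)T$ and $\alpha\le1/T$, also $\mathbb ES_T>0$.

*Step 2: The pilot is negligible.* From now on, the market is in $\mathcal M_K^+$ and $\mathcal G$ holds. Let $\gamma=\gamma_{\bar k}\asymp\epsilon^3\beta$. Choose a policy $\pi_\beta$ that is self-certifying for the true variances and loses at most $(1+\epsilon)\Psi$. By (1), $g(\pi_\beta)\le C\Psi$. With the estimated variances, it satisfies
$$\beta s(\pi_\beta)\le g(\pi_\beta)+\epsilon\Psi\le C\Psi.$$
Apply Lemma 4.3 to $\epsilon^2\pi_\beta+(1-\epsilon^2)\pi^*$. This gives $H(\gamma)\le C\epsilon^2\Psi$, so $D_{\bar k}\lesssim\epsilon^2\Psi$. Since $H(\gamma_k)\le H(\gamma)\gamma_k/\gamma$, Lemma EC.2 also gives
$$\mathcal L(\bar\pi)\lesssim\frac1{T_0}\Big(\sqrt T+\sum_kn_kH(\gamma_k)\Big)\lesssim\epsilon^2\Psi.\tag{14}$$

*Step 3: The plan is nearly optimal.* By (7), any policy with $\mathcal L\lesssim\Psi$ has value-estimation error $\lesssim\epsilon\Psi$. A partner $z$ of $\pi_\beta$, close in all three coordinates, has
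$$s_{Z\gamma}(z)\le s(\pi_\beta)+\sqrt{Z\gamma}.$$
Apply Lemma 4.4 in $\hat{\mathcal K}$ with $\eta=Z\gamma$. It shows that $\hat r(z^\star)\ge\mathrm{OPT}-\Psi-O^*(\epsilon\Psi)$.

Let $\pi'=\pi[z^\star]$. By (8), $\mathcal L(\pi')\lesssim\Psi$, and then (1) gives $|g(\pi')|\lesssim\Psi$. Using (7) again, followed by (14), we obtain
$$\mathrm{OPT}-r(\hat\pi)\le\Psi+O^*(\epsilon\Psi),\qquad g(\hat\pi)\ge\beta s(z^\star)-O^*(\epsilon\Psi),\qquad\beta s(z^\star)\lesssim\Psi.\tag{15}$$

*Step 4: Recovery is short.* The matrix of $z^\star$ is at most $J(\pi')+Z\gamma I\preceq(1+CZ\epsilon)J$. Hence
$$\|\mu(\pi')\|_{J^{-1}}\le(1+CZ\epsilon)s(z^\star)+\sqrt\epsilon.$$
Lemma 4.3 also gives
$$\|\mu(\hat\pi)-\mu(\pi')\|_{J^{-1}}\le\sqrt\epsilon,\qquad\|\mu(\hat\pi)-\mu(\bar\pi)\|_{J^{-1}}\le\epsilon^{-1/2}.$$

Let $t$ be the last round in which $\hat\pi$ is played. Then $X_t$ is within $Z\sqrt T$ of $t\mu(\hat\pi)+T_0(\mu(\bar\pi)-\mu(\hat\pi))$. Since $T_0\le2\epsilon T$ and $J\succeq c\epsilon\beta I$,
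$$\beta\|X_t\|_{J^{-1}}\le t\beta s(z^\star)+O^*(\sqrt\epsilon\,T\Psi).$$
By (14) and (15), $S_t\ge t\beta s(z^\star)-O^*(\epsilon T\Psi)$. Now (13) yields
$$\underline S_t\ge S_t-(1+CZ\epsilon)\beta\|X_t\|_{J^{-1}}\ge-O^*(\sqrt\epsilon\,T\Psi).$$
If $t<T$, the switching rule gives $(T-t)\hat\delta/2\le\sqrt T-\underline S_t$. Thus $T-t\lesssim\sqrt\epsilon\,T\Psi$.

Adding the pilot, commitment, and recovery losses gives, on $\mathcal G$,
$$\sum_{i=1}^T\big(\mathrm{OPT}-r(\pi^{(i)})\big)\le(1+CZ^C\sqrt\epsilon)\,T\Psi.$$
By (6), $\mathbb E[Z^C\mathbf 1_{\mathcal G}]$ is bounded by a power of $\log\log T$, and $\mathcal G^c$ contributes at most $2T^{-a}$. Since $\sqrt\epsilon=\ell^{-1/14}$, the stated bound follows. ∎

### EC.3.3. Proof of Theorem 5.3

The order bounds are Lemma EC.1. Let $\pi_u$ attain $\Phi(u)$, and let $\pi_\beta$ be self-certifying with loss $(1+o(1))\Psi(\beta)$. Every weak limit of $\pi_\beta$ as $\beta\to0$ is optimal.

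**(a)** By (1), the loss of $\pi_\beta$ is at least $\lambda\beta s(\pi_\beta)$. Lower semicontinuity gives $\liminf\Psi/\beta\ge\lambda s_*$.

Conversely, fix an optimal $\pi$ with $s(\pi)<\infty$ and a small $u>0$. By Lemma 4.3, the policy $(1-\tau)\pi+\tau\pi_u$ is self-certifying for some $\tau=(1+o(1))\beta s(\pi)/u$. Its loss is $\tau(\mathrm{OPT}-\Phi(u))$. Let $\beta\to0$, then let $u\to0$, and minimize over $\pi$.

**(b)** Put $\mathrm{gap}(\pi)=\mathrm{OPT}-r(\pi)-\lambda g(\pi)$. Since $\max_\pi(r+\lambda g)=\mathrm{OPT}$, we have $\mathrm{gap}(\pi)\ge\mathbb E\Delta(x,q_\pi(x))$. Equality holds when $\pi$ pays $\underline p$.

If $(h^\top x)^2\le\rho(x)$ almost surely, then $h^\top J(\pi)h\le\mathrm{gap}(\pi)$. A self-certifying $\pi$ with $h^\top\mu(\pi)>0$ therefore loses at least
$$\mathrm{gap}(\pi)+\frac{\lambda\beta\,h^\top\mu(\pi)}{\sqrt{\mathrm{gap}(\pi)}}\ge3\left(\frac{\lambda\beta\,h^\top\mu(\pi)}2\right)^{2/3}.$$
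Passing to weak limits of $\pi_\beta$ and optimizing over $h$ proves the lower bound.

For the upper bound, fix $\mathcal E'>\mathcal E$. Choose an optimal $\pi^*$ whose inner supremum in the definition of $\mathcal E$ is less than $\mathcal E'$, and put $\mu=\mu(\pi^*)$. Consider the set of symmetric matrices
$$\mathcal N=\{M:M\preceq J(\pi)/t\text{ for some }\pi\text{ and }t>\mathrm{gap}(\pi)\}.$$
It is convex: to combine two members with weights $\nu_i$, mix their policies with weights proportional to $\nu_i/t_i$. It also contains a positive definite matrix.

We claim that $\mu\mu^\top/\mathcal E'^2\in\mathcal N$. Otherwise, separation and normalization give $A\succeq0$ with $\mu^\top A\mu=\mathcal E'^2$ and $\operatorname{tr}(AM)\le1$ on $\mathcal N$. The vector $h=A\mu/\mathcal E'$ satisfies $hh^\top\preceq A$ and $h^\top\mu=\mathcal E'$. Hence $h^\top J(\pi)h\le\mathrm{gap}(\pi)$ for every $\pi$.

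Test this inequality on policies that win with a rational probability $q\in(0,1)$ at least cost on a measurable set, and follow $\pi^*$ elsewhere. We obtain $(h^\top x)^2w(x,q)\le\Delta(x,q)$ almost surely. By continuity in $q$, $(h^\top x)^2\le\rho(x)$ almost surely. This contradicts the choice of $\pi^*$ and proves the claim.

Thus some $\pi^\circ$ and $t>\mathrm{gap}(\pi^\circ)$ satisfy $\|\mu\|_{J(\pi^\circ)^{-1}}\le\mathcal E'/\sqrt t$. After mixing in a little $\pi_{\rm coin}$ and slightly increasing $\mathcal E'$, we may assume $J(\pi^\circ)\succ0$. Set
$$\tau=(\lambda\beta\mathcal E'/2)^{2/3}/t,\qquad\pi=(1-\tau-\beta^{1/3})\pi^*+\tau\pi^\circ+\beta^{1/3}\pi_u .$$
Uniformly in $u$, we have $\mu(\pi)\to\mu$ and $J(\pi)\succeq\tau J(\pi^\circ)$. Hence $\beta s(\pi)\le u_\beta$ for some $u_\beta=(2+o(1))\tau t/\lambda$ that does not depend on $u$.

Choose $u=O(\beta^{1/3})$ so that $\tau g(\pi^\circ)+\beta^{1/3}u=u_\beta$. Then $\pi$ is self-certifying. By differentiability of $\Phi$, its loss is at most
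$$\tau t+\lambda u_\beta+o(\beta^{2/3})=(3+o(1))(\lambda\beta\mathcal E'/2)^{2/3}.$$
Let $\mathcal E'\downarrow\mathcal E$ and substitute $\beta^2=2\ell/T$.

**(c)** Choose $k>1$ with $e=(k+1)/(2k+1)$. Define
$$\varphi(q)=\begin{cases}\min\{q,\frac14\},&q\le\frac12,\\1-\frac34(2-2q)^{k-1},&q\ge\frac12,\end{cases}\qquad p_1(q)=\frac14\int_0^q\varphi.$$
Let $U$ be uniform on $[0,1]$. Use two segments with HoBs $p_1(U)/U$ and $\frac14+p_1(U)/U$. The function $p_1(q)/q$ has derivative at least $1/128$, so $G$ is Lipschitz. The payment curves are the convex functions $p_1(q)$ and $p_1(q)+q/4$. Take $\theta=(3/16,15/64)$ and Bernoulli outcomes with baseline $1/4$.

At $\lambda=3$, the Lagrangian derivatives in the two segments are $\frac34(1-\varphi)$ and $\frac34(\frac14-\varphi)$. The first segment has gap of order $(1-q_1)^k$ and positive slack at $q_1=1$. The second has zero gap on $[\frac14,\frac12]$, where its slack is negative with slope $-5/64$.

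Choose the segment probabilities so that $(q_1,q_2)=(1,\frac38)$ has zero slack. This policy is optimal, and varying $q_2$ adjusts the slack in either direction at zero gap. So $\lambda=3$ is the multiplier. Near the optimum, $s(\pi)\asymp(1-q_1)^{-1/2}$. Therefore
$$\Psi\asymp\min_{\eta>0}\{\eta^k+\beta\eta^{-1/2}\}\asymp\beta^{2k/(2k+1)},$$
which is the stated rate. ∎

### EC.3.4. Proof of Corollary 5.4

The constraints on $h$ separate by coordinate. For an optimal policy with win probabilities $q_i$, the inner supremum is $\sum_i\nu_iq_i\sqrt{\rho(e_i)}$. If $0<q_i<1$, then $\rho(e_i)=0$.

If $q_i=1$, then $\Delta(e_i,\cdot)$ is convex, $w(e_i,\cdot)$ is concave, and both vanish at one. Their ratio approaches its infimum as $q\uparrow1$, which gives $\rho(e_i)=\sigma_0^2(e_i)\Delta_i$. A segment with $\Delta_i>0$ is always won by every optimal policy. The sum therefore does not depend on the optimal policy chosen.

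Let $\eta_i$ be the stated loss rates, implemented at least cost. They give
$$\mathrm{gap}\sim\sum_{i\in\mathcal W}\nu_i\Delta_i\eta_i=(\lambda\beta\mathcal E/2)^{2/3},\qquad s^2\sim\sum_{i\in\mathcal W}\nu_i\sigma_0^2(e_i)/\eta_i\sim\mathcal E^2/\mathrm{gap}.$$
Adjusting the slack as in the proof of Theorem 5.3(b) gives loss $(3+o(1))(\lambda\beta\mathcal E/2)^{2/3}$. ∎
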